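# Stochastic p-Robust Problems with Random Scenarios: The Floor Rule and the Cost of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snyder and Daskin proposed minimizing expected cost subject to a regret bound in each scenario, and observed that much regret can be removed at little cost. We prove a general form of this observation for randomly generated scenarios. Consider any problem with finitely many solutions whose cost is linear in the uncertain data. Let $m$ scenarios, with arbitrary probabilities, be drawn independently from one distribution, either Gaussian or a product of densities bounded above and below on intervals. Average all regrets over the draw, and let $G$ be the gap between the largest and the expected regret of the minimum-expected-cost solution. Then a fraction $\delta$ of this gap can be closed while raising the expected cost by at most $K\delta^2G$. The constant $K$ is $O(m)$ for Gaussian data or a fixed density ratio, and it does not depend on the problem or its size. The exponent and the order in $m$ are best possible, and the bound fails for two-point distributions. A version for individual instances holds up to a concentration error.

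The solutions come from one rule: raise all scenario probabilities below a floor to that floor, and solve the resulting weighted problem exactly. We show that this rule is optimal on average in a broader model, with independent customers whose data are exchangeable across scenarios. In that model, with high probability, one weighted problem also determines the minimax regret up to a concentration error.

## 1. Introduction

A solution that minimizes expected cost may perform badly in an unlikely scenario. Snyder and Daskin [14] addressed this by requiring the solution to be *p-robust*, that is, to have relative regret at most $p$ in every scenario. They studied the $P$-median problem (PMP) and the uncapacitated fixed-charge location problem (UFLP) under this requirement. Their main argument for the model was empirical. In one instance, a cost increase below 2% reduced the maximum regret by 52%. They found this pattern typical of their randomly generated instances, but gave no guarantee. They also proved that feasibility is NP-complete, and their algorithm left 13% of the test instances undecided.

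In this paper we ask why robustness should be cheap. For linear costs and the distributions described above, the answer has nothing to do with location. Near the stochastic optimum, the regret falls to first order while the expected cost rises only to second order. Moreover, the curvature of the tradeoff is controlled by a quantity that can be read from the stochastic solution itself. The same bound holds for medians, paths, trees, tours and any other finite feasible set.

We make three contributions.

1. **The cost of robustness.** For linear costs and independent, identically distributed scenarios, we prove the bound $K\delta^2G$ along the whole mean tradeoff curve (Theorem 2). Here $K=(m-1)\max_s q_s$ for Gaussian data, where $q_s$ are the scenario probabilities. For independent parameters whose densities vary by a factor of at most $\rho$ on bounded intervals, $K=24\rho^3(m-1)$. Theorem 3 is the counterpart for a single instance.
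2. **The floor rule.** For independent customers with exchangeable scenario data, and for Gaussian scenarios, the Lagrange multipliers of the regret constraints can be written down in advance, up to one parameter. The resulting solutions are exactly optimal on average (Proposition 1). On a single instance they are nearly optimal for the regret level that they attain, and they give a nearly sharp feasibility test (Theorem 1).
3. **Sharpness.** Location instances show that the exponent 2 and the linear dependence on $m$ cannot be improved, and that some assumption on the distribution is needed (Propositions 2 and 3).

These are average-case results. Theorems 2 and 3 cover demands generated by independent uniform multipliers, which is how [14] generates the demands of its perturbed scenarios. They do not cover the full generator of [14], which leaves one scenario unperturbed and also moves the nodes.

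Section 2 gives definitions and reviews related work. Section 3 presents the floor rule. Section 4 derives the cost of robustness from a curvature inequality, which is proved in Section 5. Section 6 treats sharpness and an extension to non-identical scenarios, and Section 7 concludes.

## 2. Preliminaries and Literature Review

Let $\mathbb X$ be a finite set of solutions and let $S=\{1,\dots,m\}$, $m\ge2$, be a set of scenarios with probabilities $q_1\ge\dots\ge q_m\ge0$. Solution $X$ costs $z_s(X)$ in scenario $s$. With $z_s^*=\min_X z_s(X)$, its regret is $r_s(X)=z_s(X)-z_s^*$.

**Definition 1.** If all $z_s^*>0$, a solution $X$ is *p-robust* if $r_s(X)\le pz_s^*$ for all $s$. The *expected cost*, *maximum regret* and *excess regret* of $X$ are
$$Z(X)=\sum_s q_sz_s(X),\qquad R(X)=\max_s r_s(X),\qquad \Gamma(X)=R(X)-\sum_s q_sr_s(X).$$

If $X_0$ minimizes $Z$, then every $X$ satisfies
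$$R(X)\ge\sum_sq_sr_s(X)\ge\sum_sq_sr_s(X_0)=R(X_0)-\Gamma(X_0).$$
Thus $\Gamma(X_0)$ bounds the regret that can be removed at any price. It is the natural unit in which to measure progress.

Worst-case results for scenario-based location are largely negative. With $m$ demand scenarios, the best approximation ratio for the min-max PMP has order $\log m/\log\log m$, under a standard complexity assumption [1, 11]. With three scenario-dependent metrics, no finite ratio is possible unless P = NP [3]. Computational studies usually sample their scenarios at random. Goerigk and Maher [6] point out the lack of theory for such instances.

Several earlier results show that a small change of objective causes a second-order loss. Gancarova and Todd [5] prove that rotating a random linear objective by an angle $\alpha$ causes an average loss proportional to $1-\cos\alpha$, for any compact feasible region. This is the closest work to ours, and our Gaussian argument uses the same rotation. Ziliaskopoulos, Vinel and Smith [16] obtain a local quadratic law for the regret of perturbed predictions in linear optimization. Gotoh, Kim and Lim [7] show that a little distributional robustness reduces variance much more than it changes the mean, for smooth, strictly concave rewards.

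For discrete problems, a small loss does not by itself make robustness cheap, since the solution might not change at all. One also needs a lower bound on the gain. Our main result supplies this bound, uniformly over all feasible sets and without requiring rotational symmetry of the data.

We borrow three further ideas. The passage from weighted to constrained optimality is Everett's [4]. The floor weights are those suggested by the majorization inequality of Marshall and Proschan [12]. The averages over half-spaces in Section 5.2 are the objects underlying zonoid trimming [9].

## 3. The Floor Rule

### 3.1. Notation

We write $\mathbb E$, and use the word *mean*, for averages over the random generation of the instance. *Expected cost* always refers to the probabilities $q_s$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector.

For a nonzero weight vector $\lambda\ge0$, let
$$V(\lambda)=\min_{X\in\mathbb X}\sum_s\lambda_sz_s(X).$$
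Let $X(\lambda)$ be the first minimizer in a fixed ordering of $\mathbb X$. For the PMP and UFLP, this weighted problem is a deterministic problem of the same type, with one copy of each customer per scenario [15]. If only demands vary, the copies can be merged.

### 3.2. Scenario Models

In each model, $\mathbb X$, $q$ and the functions $c_0,c_i,x$ are arbitrary and fixed before the data are drawn.

**Model E (exchangeable data).** The cost is
$$z_s(X)=c_0(X)+\sum_{i=1}^n c_i(\xi_{is},X),$$
with each $c_i$ bounded. The vectors $(\xi_{i1},\dots,\xi_{im})$ are independent over $i$, and each is exchangeable. In a location problem, $\xi_{is}$ may contain the demand of customer $i$ and all of its transportation costs, with $c_i=h_{is}\min_{j\in X}d_{ijs}$. Scenario-dependent assignments are therefore included.

**Model D (bounded densities).** This is the case of Model E in which
$$z_s(X)=c_0(X)+\sum_{i=1}^n h_{is}x_i(X)$$
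and all $h_{is}$ are independent. For each $i$, the variables $h_{i1},\dots,h_{im}$ have a common density $f_i$ on a bounded interval, with $\sup f_i\le\rho\inf f_i$ there. Uniform distributions have $\rho=1$. In a location problem, $x_i(X)$ is the distance from customer $i$ to the nearest open facility.

**Model N (normal data).** The cost is
$$z_s(X)=c_0(X)+\langle\zeta_s,x(X)\rangle,$$
where $\zeta_1,\dots,\zeta_m$ are independent standard normal vectors. Any mean and covariance matrix common to the scenarios can be absorbed into $c_0$ and $x$.

In all three models, $\mathbb Ez_s^*$ does not depend on $s$.

Errors on single instances are measured by a number $B$. In Model N, let $B=\max_X|x(X)|$. In Model E, let $b_i(X)$ be the largest difference between two possible values of $c_i(\cdot,X)$, and let
$$B=\max_X\Big(\sum_i b_i(X)^2\Big)^{1/2}.$$
Here the maximum need only include solutions that are optimal for some weights and some possible data.

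For example, consider a UFLP with fixed distances in which every customer is a site and all fixed costs are at most $f$. Let demands be base values times multipliers in $[1/2,3/2]$. Opening a facility at $i$ cannot improve an optimal solution, so $b_i\le2f$ and $B\le2f\sqrt n$.

### 3.3. Algorithm

**Algorithm 1 (FLOOR).** The input is a number $\theta\ge0$.

1. Find the $\kappa\ge q_m$ for which $\sum_s(\kappa-q_s)^+=\theta$.
2. Set $\lambda_s(\theta)=\max\{q_s,\kappa\}$ for each $s$.
3. Return $X_\theta=X(\lambda(\theta))$.

We call $F=\{s:q_s\le\kappa\}$ the set of floor scenarios. The weights sum to $1+\theta$. The solution $X_0$ minimizes expected cost, and for $\theta\ge mq_1-1$ all weights are equal.

The rule works because lighter scenarios are more expensive, and equally weighted scenarios cost about the same.

**Lemma 1.** *Assume Model E or N. If $\lambda_s\ge\lambda_t$, then $\mathbb Ez_s(X(\lambda))\le\mathbb Ez_t(X(\lambda))$. Moreover, there is an absolute constant $c$ with the following property. For $0<\beta<1$, put*
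$$\varepsilon=cB\sqrt{\log(m/\beta)}.$$
*For fixed $\lambda$, and fixed $s,t$ with $\lambda_s\ge\lambda_t$, each of the inequalities*
$$z_s(X(\lambda))\le z_t(X(\lambda))+\varepsilon, \tag{1}$$
$$|V(\lambda)-\mathbb EV(\lambda)|\le\varepsilon\sum_u\lambda_u \tag{2}$$
*fails with probability at most $\beta/(2m^2)$.*

*Proof.* Replace $\lambda_s$ and $\lambda_t$ by their average to obtain $\bar\lambda$, and let $\bar X=X(\bar\lambda)$. We have
$$\lambda\cdot z=\bar\lambda\cdot z+\tfrac12(\lambda_s-\lambda_t)(z_s-z_t).$$
If $\lambda_s>\lambda_t$, comparing the two optimal solutions gives
$$(z_s-z_t)(X(\lambda))\le(z_s-z_t)(\bar X).$$
If $\lambda_s=\lambda_t$, the two solutions coincide and the same inequality holds.

In Model E, interchanging $\xi_{is}$ and $\xi_{it}$ for any set of customers changes neither $\bar X$ nor the distribution of the data. Hence $(z_s-z_t)(\bar X)$ is distributed as $\sum_i\sigma_ia_i$, where $|a_i|\le b_i(\bar X)$ and the $\sigma_i$ are independent random signs, independent of the $a_i$. In Model N, $\zeta_s-\zeta_t$ is independent of $\bar X$. In both cases $(z_s-z_t)(\bar X)$ has mean zero and exceeds $uB$ with probability at most $e^{-u^2/4}$. This proves the first claim and (1).

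For (2), scale $\lambda$ to have sum 1. In Model N, $V$ is a $B$-Lipschitz function of a standard normal vector, so Gaussian concentration applies [2]. In Model E, let $X$ be optimal for data $\xi$. For any other data $\xi'$,
$$V(\xi')\le V(\xi)+\sum_i b_i(X)\,\mathbf 1\{\xi'_{i\cdot}\ne\xi_{i\cdot}\}.$$
Talagrand's convex distance inequality states that, under this condition with $\sum_i b_i(X)^2\le B^2$, the function $V$ deviates from its median by more than $uB$ with probability at most $4e^{-u^2/4}$ [10, Chapter 4]. The mean is then within $O(B)$ of the median, and (2) follows. □

Define
$$y_s(\theta)=\mathbb Ez_s(X_\theta),\quad C(\theta)=\sum_sq_sy_s(\theta),\quad M(\theta)=\max_sy_s(\theta),\quad \Phi(\theta)=\mathbb EV(\lambda(\theta)).$$
Thus $C$ is the mean expected cost, and $M$ differs from the largest mean regret by a constant.

**Proposition 1.** *Assume Model E or N. For any solution $X$ chosen as a function of the data,*
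$$\mathbb EZ(X)+\theta\max_s\mathbb Ez_s(X)\ \ge\ \Phi(\theta)=C(\theta)+\theta M(\theta). \tag{3}$$
*In particular, no rule whose largest mean regret is at most that of $X_\theta$ has a smaller mean expected cost. The function $M$ is nonincreasing, $C$ is nondecreasing, and*
$$\Phi(\theta)=\Phi(0)+\int_0^\theta M(u)\,du. \tag{4}$$

*Proof.* The vector $\lambda(\theta)-q$ is nonnegative, sums to $\theta$, and is supported on $F$. The first two facts give the inequality in (3). By Lemma 1, $y_s(\theta)=M(\theta)$ for $s\in F$, which gives the equality. Taking $X=X_u$ yields $\Phi(\theta)=\min_u\{C(u)+\theta M(u)\}$. Hence $\Phi$ is concave with supergradient $M(\theta)$, which implies (4) and the monotonicity of $M$. Finally, for $u<\theta$ we have $C(\theta)-C(u)\ge u(M(u)-M(\theta))\ge0$. □

### 3.4. Single Instances and Infeasibility

**Theorem 1.** *Assume Model E or N, and fix $\theta\ge0$. With probability at least $1-\beta$, the following statements hold.*

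*(a) Every $X\in\mathbb X$ satisfies $Z(X)+\theta R(X)\ge Z(X_\theta)+\theta R(X_\theta)-3\theta\varepsilon$.*

*(b) Suppose $z_{\min}=\min_sz_s^*>0$. Let $p_\theta$ be the maximum relative regret of $X_\theta$, and let $\Delta=(3+2p_\theta)\varepsilon/z_{\min}$. Every $(p_\theta-\Delta)$-robust solution has expected cost at least $Z(X_\theta)$.*

*(c) If also $\theta\ge mq_1-1$, the minimax relative regret lies in $[p_L,p_\theta]$, where*
$$p_L=\frac{\sum_sr_s(X_\theta)}{\sum_sz_s^*}\ \ge\ p_\theta-\Delta.$$

*Proof.* Apply (2) to each $z_s^*$, and (1) to each pair of scenarios with weights $\lambda(\theta)$. These are at most $m^2$ events, so they all hold with probability at least $1-\beta/2$. The values $z_s^*$ then differ by at most $2\varepsilon$, and
$$r_s(X_\theta)\ge R(X_\theta)-3\varepsilon\qquad(s\in F). \tag{5}$$
By construction, $X_\theta$ minimizes
$$Z(X)+\sum_{s\in F}(\kappa-q_s)r_s(X). \tag{6}$$
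Together with (5), this proves (a).

Since $R(X_\theta)\ge p_\theta z_{\min}\ge p_\theta(z_s^*-2\varepsilon)$, inequality (5) gives $r_s(X_\theta)\ge(p_\theta-\Delta)z_s^*$ on $F$. A $(p_\theta-\Delta)$-robust solution therefore has no more regret than $X_\theta$ in any floor scenario, and (6) proves (b).

In (c) we have $F=S$, so $p_L\ge p_\theta-\Delta$. Since $X_\theta$ minimizes $\sum_sr_s$, no solution is $p$-robust for $p<p_L$. □

The interval in (c) is valid for every instance. Randomness is used only to show that it is short. If $B=O(\sqrt n)$, $z_{\min}=\Omega(n)$ and $p_\theta=O(1)$, its length is $O(\sqrt{\log(m/\beta)/n})$. Given the values $z_s^*$, one weighted problem then decides feasibility for every $p$ outside this interval.

## 4. Cost vs. Regret

From now on we assume Model D or N, and set
$$K=\begin{cases}(m-1)q_1&\text{in Model N},\\ 24\rho^3(m-1)&\text{in Model D}.\end{cases}$$
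Let $G(\theta)=M(\theta)-C(\theta)$. This is the largest mean regret of $X_\theta$ minus its mean expected regret. No rule can lower the largest mean regret by more than $G(0)$.

**Theorem 2.** *In Model D or N, the function $G$ is continuous, vanishes for $\theta\ge mq_1-1$, and satisfies*
$$G(\theta)\le e^{-(\theta-u)/K}G(u)\qquad(0\le u\le\theta). \tag{7}$$
*For every $\delta\in[0,1]$ there is a $\theta$ with $G(\theta)=(1-\delta)G(0)$, and*
$$C(\theta)-C(0)\le K\big(\delta+(1-\delta)\ln(1-\delta)\big)G(0)\le K\delta^2G(0), \tag{8}$$
$$M(0)-M(\theta)\ge(\delta-K\delta^2)G(0). \tag{9}$$

The middle expression in (8) is asymptotic to $K\delta^2G(0)/2$ as $\delta\to0$. The theorem rests on the following lemma, proved in Section 5.

**Lemma 2 (curvature).** *Fix $0<\theta<mq_1-1$ and let $\Psi(t)=\Phi(\theta)+tM(\theta)-\Phi(\theta+t)$. Then*
$$\liminf_{t\downarrow0}\frac{\Psi(t)}{t^2}\ge\frac{G(\theta)}{2K(1+\theta)}.$$

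*Proof of Theorem 2.* Two solutions with different vectors $x(X)$ tie in a given weighted problem with probability zero. Two that tie and have the same $x(X)$ have the same cost in every scenario. The optimal cost vector is therefore almost surely unique, and $y(\theta)$ is continuous by dominated convergence. When all weights are equal, $G=0$ by Lemma 1. Hence every $\delta$ is attained.

By Proposition 1, $M$ and $G$ are nonincreasing, and $G=(1+\theta)M-\Phi$. Wherever $M$ is differentiable, (4) gives
$$\Psi(t)=-\tfrac12M'(\theta)t^2+o(t^2),\qquad G'(\theta)=(1+\theta)M'(\theta).$$
Lemma 2 now yields $G'\le-G/K$ almost everywhere. A nonincreasing function falls by at least the integral of its rate of decrease. Applying this to $\ln G$ on the interval where $G>0$ proves (7).

Since $C$ is nondecreasing, $M(u)-M(\theta)\le G(u)-G(\theta)$ for $u\le\theta$. By (3), (4) and (7),
$$C(\theta)-C(0)=\int_0^\theta\big(M(u)-M(\theta)\big)\,du\le G(0)\int_0^\infty\big(e^{-u/K}-(1-\delta)\big)^+du.$$
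The last integral equals $K(\delta+(1-\delta)\ln(1-\delta))=K\sum_{j\ge2}\delta^j/(j(j-1))$, which is at most $K\delta^2$. This proves (8). Finally, $M(0)-M(\theta)=\delta G(0)-(C(\theta)-C(0))$, which gives (9). □

Transferring the result to one instance takes some care. The optimal value is concentrated, but the regrets of an optimal solution need not be, since very different solutions may be nearly tied. We therefore compare optimal values at nearby floors.

**Theorem 3.** *Assume Model D or N, and fix $\theta>0$ and $0<\eta\le\theta/2$. With probability at least $1-\beta$,*
$$\Gamma(X_\theta)\le e^{-(\theta-2\eta)/K}\,\Gamma(X_0)+\frac{6(1+\theta)^2\varepsilon}{\eta}, \tag{10}$$
$$Z(X_\theta)-Z(X_0)\le\theta\big(R(X_0)-R(X_\theta)\big)+3\theta\varepsilon. \tag{11}$$

*Proof.* Put $u=\theta-\eta$ and $W(t)=V(\lambda(t))$. To the events in the proof of Theorem 1, add (2) for $W(0),W(\eta),W(u),W(\theta)$. All hold with probability at least $1-\beta$. Inequality (11) is Theorem 1(a) with $X=X_0$.

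Let $H(X)=\max_sz_s(X)-Z(X)$, so that $|H(X)-\Gamma(X)|\le2\varepsilon$. Evaluating $X_0$ with weights $\lambda(\eta)$ gives
$$W(\eta)\le(1+\eta)W(0)+\eta H(X_0).$$
On the other hand, $\Phi(\eta)=(1+\eta)C(\eta)+\eta G(\eta)\ge(1+\eta)\Phi(0)+\eta G(\eta)$. By (2),
$$G(\eta)\le H(X_0)+2(1+\eta)\varepsilon/\eta. \tag{12}$$

Next let $\nu(t)=t/(1+t)$. By (1), and by evaluating $X_\theta$ with weights $\lambda(u)$,
$$\frac{W(\theta)}{1+\theta}\ge Z(X_\theta)+\nu(\theta)\big(H(X_\theta)-\varepsilon\big),\qquad \frac{W(u)}{1+u}\le Z(X_\theta)+\nu(u)H(X_\theta).$$
By (3),
$$\frac{\Phi(\theta)}{1+\theta}-\frac{\Phi(u)}{1+u}\le\big(\nu(\theta)-\nu(u)\big)G(u).$$
Since $\nu(\theta)-\nu(u)\ge\eta/(1+\theta)^2$, these inequalities and (2) give
$$H(X_\theta)\le G(u)+3(1+\theta)^2\varepsilon/\eta. \tag{13}$$
Combine (12) and (13) using $G(u)\le e^{-(u-\eta)/K}G(\eta)$, and replace $H$ by $\Gamma$ twice. The total error is at most $(3(1+\theta)^2+2+6\eta)\varepsilon/\eta$, which proves (10). □

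To interpret the theorem, let $\Delta R=R(X_0)-R(X_\theta)$ and $\Delta Z=Z(X_\theta)-Z(X_0)$. Then $\Delta R+\Delta Z=\Gamma(X_0)-\Gamma(X_\theta)$. Fix $\theta$ and $K$, suppose $\varepsilon=o(\Gamma(X_0))$, and let $\eta\to0$ slowly. Using $1-e^{-a}\ge a/(1+a)$, we obtain, up to errors $o(\Gamma(X_0))$,
$$\Delta R\ge\frac{\theta\,\Gamma(X_0)}{(1+\theta)(K+\theta)},\qquad \Delta Z\le(1+\theta)(K+\theta)\frac{(\Delta R)^2}{\Gamma(X_0)}.$$

## 5. Proof of the Curvature Inequality

Write $\lambda=\lambda(\theta)$, $\Lambda=1+\theta$ and $k=|F|$. We have $0<\kappa<q_1$, so $m\in F$ and $1\notin F$. For small $t>0$, the vector $\lambda'=\lambda(\theta+t)$ equals $\lambda+(t/k)\mathbf 1_F$, and
$$\Psi(t)=\lambda'\cdot y(\theta)-\Phi(\theta+t).$$
We must therefore find a solution that performs better than $X_\theta$ under the weights $\lambda'$.

In both models we construct artificial data that have exactly the distribution of the old weighted data, but are aligned with the new weights. The optimal solution for these data has the same distribution as $X_\theta$. This lets us evaluate it without knowing anything about $\mathbb X$.

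### 5.1. Normal Data

The solution $X_\theta$ minimizes $\Lambda c_0(X)+\langle\bar\zeta,x(X)\rangle$, where $\bar\zeta=\sum_s\lambda_s\zeta_s$. The vector $\zeta_s-\lambda_s\bar\zeta/|\lambda|^2$ is centered and independent of $\bar\zeta$. Hence
$$y_s=\mathbb Ec_0(X_\theta)-\chi\lambda_s,\qquad \chi=-\mathbb E\langle\bar\zeta,x(X_\theta)\rangle/|\lambda|^2. \tag{14}$$
Since $y_m\ge y_1$, we have $\chi\ge0$.

If $|\mu|=|\lambda|$, then $\sum_s\mu_s\zeta_s$ has the distribution of $\bar\zeta$. Using it in place of $\bar\zeta$ produces a solution with mean scenario costs $\mathbb Ec_0(X_\theta)-\chi\mu_s$. Take $\mu=|\lambda|\lambda'/|\lambda'|$. Then
$$\Psi(t)\ge\chi\big(|\lambda||\lambda'|-\lambda\cdot\lambda'\big)=\frac{\chi(|\lambda|^2-k\kappa^2)}{2k|\lambda|^2}\,t^2+O(t^3).$$
Because $\lambda_s=q_s$ outside $F$ and $y_s=y_m$ on $F$,
$$G(\theta)=\sum_s\lambda_s(y_m-y_s)=\chi(|\lambda|^2-\kappa\Lambda)\le\chi(|\lambda|^2-k\kappa^2).$$
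Finally, $k|\lambda|^2\le(m-1)q_1\Lambda=K\Lambda$. This proves Lemma 2 in Model N. □

### 5.2. Bounded Densities

By changing $c_0$ and $x_i$, we may assume that every $h_{is}$ takes values in $[0,1]$. We begin with an inequality for uniform variables.

**Lemma 3.** *Let $a,b_1,\dots,b_j$ be independent and uniform on $[0,1]$, and let $U=b_1+\dots+b_j$. For $0<\alpha\le1/j$ and $v\in\mathbb R$, put $A=\alpha(v-U)$ and*
$$g=\mathbb E\big[(b_1-a)\mathbf 1\{a\le A\}\big],\qquad N=\min_{c\in\mathbb R}\mathbb E\big[(U-c)^2\mathbf 1\{0<A<1\}\big].$$
*Then $N\ge jg/12$.*

*Proof.* Replacing every variable by one minus itself shows that $g$ and $N$ are unchanged when $v$ is replaced by $j+1/\alpha-v$. We may thus assume $v\le(j+1/\alpha)/2\le1/\alpha$. Then $A<1$ almost surely, and
$$g=\mathbb E\big[b_1A^+-\tfrac12(A^+)^2\big].$$
If $v\le0$, then $g=N=0$.

We use two standard facts. First, the density of $U$ is symmetric and unimodal about $j/2$. Second, a variable $Y$ with a nonincreasing density on $[0,\infty)$ is the product of a uniform variable on $[0,1]$ and an independent nonnegative variable [8]. It follows that $\mathbb EY^2\ge\frac43(\mathbb EY)^2$, so
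$$\operatorname{Var}Y\ge\tfrac14\mathbb EY^2\quad\text{and}\quad\operatorname{Var}Y\ge\tfrac13(\mathbb EY)^2. \tag{15}$$

Suppose $v\ge j/2$. Restricting to $U<j/2$ and applying (15) gives
$$N\ge\tfrac12\operatorname{Var}|U-j/2|\ge j/96.$$
Since $A^+$ is nonincreasing in $b_1$,
$$g=\operatorname{Cov}(b_1,A^+)+\tfrac12\mathbb E[A^+(1-A^+)]\le\tfrac18.$$
Thus $N\ge jg/12$.

Suppose $0<v<j/2$, and let $Y$ be $v-U$ conditioned on $U<v$. Its density is nonincreasing. Scaling the set $\{U\le v\}$ toward the origin shows that $\Pr(U\le uv)\ge u^j\Pr(U\le v)$ for $0\le u\le1$. Integrating over $u$ gives $\mathbb EY\ge v/(j+1)$. By (15),
$$N=\Pr(U<v)\operatorname{Var}Y\ge\frac{v}{3(j+1)}\,\mathbb E(v-U)^+.$$
By symmetry of the $b_i$,
$$g\le\mathbb E[b_1A^+]=\frac{\alpha}{j}\,\mathbb E[U(v-U)^+]\le\frac{v}{j^2}\,\mathbb E(v-U)^+.$$
Hence $N\ge jg/6$ in this case. □

Now consider one customer, and drop the index $i$. Put $w=\lambda\cdot h$ and $w'=\lambda'\cdot h$. For $\tau\in\mathbb R$, define
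$$g(\tau)=\mathbb E\big[(h_m-h_1)\mathbf 1\{w\le\tau\}\big],$$
$$L(\tau,t)=\inf_{\sigma\in\mathbb R}\mathbb E\Big[|w'-\sigma|\cdot\big|\mathbf 1\{w\le\tau\}-\mathbf 1\{w'\le\sigma\}\big|\Big].$$

**Lemma 4.** *For every $\tau$, we have $\liminf_{t\downarrow0}L(\tau,t)/t^2\ge g(\tau)/(2K\Lambda)$.*

*Proof.* Let $w^*$ be $w$ with $h_1$ and $h_m$ interchanged, and put
$$Q=\tfrac12(h_m-h_1)\big(\mathbf 1\{w\le\tau\}-\mathbf 1\{w^*\le\tau\}\big).$$
Then $\mathbb EQ=g(\tau)$. Also $Q\ge0$, because $w^*-w=(q_1-\kappa)(h_m-h_1)$.

Choose $T\subseteq F$ containing $m$, of size $\ell=\min\{k,\lfloor q_1/\kappa\rfloor\}$. Let $f$ be the customer's density. Given $h$, independently *mark* each $s\in T\cup\{1\}$ with probability $(\inf f)/f(h_s)\ge1/\rho$. Let $\mathcal F$ record the marks and the values of all unmarked coordinates. Given $\mathcal F$, the marked coordinates are independent and uniform on $[0,1]$.

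Condition on $\mathcal F$, and suppose that both $1$ and $m$ are marked. Let $j$ be the number of marked coordinates in $T$ and let $U$ be their sum. Write $a=h_1$, $b_1=h_m$ and $\alpha=\kappa/q_1\le1/j$. The event $\{w\le\tau\}$ has the form $\{a\le A\}$ of Lemma 3. The quantity $g$ of that lemma equals $\mathbb E[Q\mid\mathcal F]$. Moreover,
$$w'-\sigma=q_1(a-A'),\qquad A'=A-\frac{t}{kq_1}(U-c),$$
where $c$ ranges over $\mathbb R$ as $\sigma$ does.

Fix $\gamma>0$. If $\gamma\le A\le1-\gamma$, the integral of $|w'-\sigma|$ over those $a\in[0,1]$ between $A$ and $A'$ is at least
$$\tfrac12q_1\min\{|A-A'|,\gamma\}^2.$$
This bound cannot increase when $c$ is moved to the nearest point of $[0,j]$. For $c\in[0,j]$ and small $t$, we have $|A-A'|\le\gamma$. The conditional version of $L$ is therefore at least
$$\frac{t^2}{2k^2q_1}\min_{c\in[0,j]}\mathbb E\big[(U-c)^2\mathbf 1\{\gamma\le A\le1-\gamma\}\mid\mathcal F\big].$$
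Divide by $t^2$, let $t\downarrow0$, and then let $\gamma\downarrow0$. By Lemma 3, the lower limit is at least $j\,\mathbb E[Q\mid\mathcal F]/(24k^2q_1)$.

Allowing $\sigma$ to depend on $\mathcal F$ can only decrease $L$. Fatou's lemma therefore gives
$$\liminf_{t\downarrow0}\frac{L(\tau,t)}{t^2}\ge\frac{\mathbb E\big[jQ\,\mathbf 1\{1\text{ and }m\text{ marked}\}\big]}{24k^2q_1}\ge\frac{\ell\,g(\tau)}{24\rho^3k^2q_1}.$$
For the second inequality, condition on $h$ and use $Q\ge0$. The conditional mean of $j\,\mathbf 1\{1\text{ and }m\text{ marked}\}$ is at least $\rho^{-2}(1+(\ell-1)/\rho)\ge\ell/\rho^3$.

Finally, $\ell\ge\min\{k,q_1/(2\kappa)\}$ and $k\kappa\le\Lambda$, so
$$k^2q_1/\ell\le\max\{kq_1,\,2k^2\kappa\}\le2(m-1)\Lambda.$$
The claim follows. □

*Proof of Lemma 2 in Model D.* We first decompose the problem into threshold decisions. Let $\hat X(w)$ be the first minimizer of $\Lambda c_0(X)+\sum_iw_ix_i(X)$. Then $X_\theta=\hat X(w)$ for $w_i=\lambda\cdot h_i$. Define
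$$D_i(\omega)=\mathbb E\,x_i\big(\hat X(\omega,w_{-i})\big),$$
where the $i$th coordinate is fixed at $\omega$ and the others remain random.

Raising $w_i$ cannot raise $x_i$ at the optimum, as one sees by adding the two optimality inequalities. So $D_i$ is bounded and nonincreasing. Outside a countable set it can be written as
$$D_i(\omega)=d_i+\int\mathbf 1\{\omega\le\tau\}\,d\pi_i(\tau) \tag{16}$$
for a constant $d_i$ and a finite nonnegative measure $\pi_i$. By independence of the customers,
$$y_m-y_1=\sum_i\mathbb E\big[(h_{im}-h_{i1})D_i(w_i)\big]=\sum_i\int g_i(\tau)\,d\pi_i(\tau). \tag{17}$$

We now construct the artificial data. Both $w_i$ and $w_i'=\lambda'\cdot h_i$ have continuous distributions. Let $\tilde w_i$ be the increasing function of $w_i'$ that has the distribution of $w_i$. Then $\tilde X=\hat X(\tilde w)$ has the distribution of $X_\theta$. In particular, $\mathbb Ec_0(\tilde X)=\mathbb Ec_0(X_\theta)$. Using $\tilde X$ as a candidate for the weights $\lambda'$, we get
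$$\Psi(t)\ge\sum_i\mathbb E\big[w_i'\big(D_i(w_i)-D_i(\tilde w_i)\big)\big]=\sum_i\int\mathbb E\big[w_i'\big(\mathbf 1\{w_i\le\tau\}-\mathbf 1\{\tilde w_i\le\tau\}\big)\big]\,d\pi_i(\tau).$$

Up to a null set, $\{\tilde w_i\le\tau\}=\{w_i'\le\sigma\}$ for some $\sigma$. This event has the same probability as $\{w_i\le\tau\}$, so we may replace the factor $w_i'$ by $w_i'-\sigma$. The product of this factor with the difference of indicators is nonnegative. The inner mean is thus at least $L_i(\tau,t)$.

Fatou's lemma, Lemma 4 and (17) now give
$$\liminf_{t\downarrow0}\frac{\Psi(t)}{t^2}\ge\frac{y_m-y_1}{2K\Lambda}.$$
By Lemma 1, $y_1$ is the smallest mean cost and $y_m$ is the largest. Hence $y_m-y_1\ge G(\theta)$, which completes the proof. □

## 6. Sharpness and Non-Identical Scenarios

Consider the UFLP on a star with $n$ leaves and unit edges. The hub has an open facility of zero fixed cost. Each leaf is a customer, and a facility there costs $f$. Customer $i$ therefore costs either $f$ or $h_{is}$. Let $q=(1,0,\dots,0)$ and $k=m-1$, so that $\lambda=(1,\kappa,\dots,\kappa)$ for $\kappa\le1$.

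**Proposition 2.** *Let the demands be independent, and put $\delta=1-G(\theta)/G(0)$. As $\theta\downarrow0$, the ratio $(C(\theta)-C(0))/(\delta^2G(0))$ tends to $(m-1)/2$ if the demands are normal with mean $f$ and variance 1. It tends to $3(m-1)/4$ if they are uniform on $[f-\frac12,f+\frac12]$.*

*Proof.* Write $u_s=h_{is}-f$. The customer uses the hub exactly when $\lambda\cdot u\le0$, apart from ties. Hence $y_s=nf+n\,\mathbb E[u_s\mathbf 1\{\lambda\cdot u\le0\}]$.

For normal demands, $y_s=nf-n\lambda_s/(\sqrt{2\pi}\,|\lambda|)$. Therefore
$$\frac{C(\theta)-C(0)}{G(0)}=1-\frac1{\sqrt{1+k\kappa^2}}\sim\frac{k\kappa^2}{2},\qquad\delta\sim\kappa.$$

For uniform demands and $k\kappa\le1$, integrating over $u_1$ gives
$$y_1=nf-\frac n8+\frac{nk\kappa^2}{24},\qquad y_m=nf-\frac{n\kappa}{12}.$$
Thus $(C(\theta)-C(0))/G(0)=k\kappa^2/3$ and $\delta\sim2\kappa/3$. □

By Proposition 1, no other rule does better on these instances. For this $q$, the constant $K$ in the first inequality of (8) is therefore exact for normal data, and within a factor of 16 for uniform data. In both examples $G(0)$ has order $n$, while $B$ has order $\sqrt n$.

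**Proposition 3.** *The bound (8) does not extend to Model E for any finite $K$, even with linear costs and independent data.*

*Proof.* On the star, take $m=2$ and $f=2$, and let each demand be 1 or 3 with equal probability. The solution $X_0$ opens leaf $i$ exactly when $h_{i1}=3$, and $G(0)=n/2$. Checking the four possible demand pairs shows that $X_0$ also minimizes $z_1+z_2$. Any reduction in $z_2$ thus raises $Z=z_1$ by at least as much. Closing a fraction $\delta$ of the gap costs at least $\delta G(0)/2$. □

A local form of the result survives when the scenarios also have arbitrary systematic differences.

**Proposition 4.** *Let $z_s(X)=a_s(X)+\langle\zeta_s,x(X)\rangle$, where the functions $a_s$ are arbitrary and the $\zeta_s$ are as in Model N. Let $X_0$ minimize $Z$, and suppose that*
$$\chi=-\,\mathbb E\sum_sq_s\langle\zeta_s,x(X_0)\rangle\big/|q|^2$$
*is positive. For every $u\in\mathbb R^m$ with $q\cdot u=|u|^2/(2\chi)$, one deterministic problem yields a solution whose mean scenario costs differ from those of $X_0$ by exactly $u$.*

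*Proof.* The vector $\mu=q-u/\chi$ has $|\mu|=|q|$. Minimize $\sum_sq_sa_s(X)+\langle\sum_s\mu_s\zeta_s,x(X)\rangle$. The minimizer has the distribution of $X_0$. As in (14), its mean cost in scenario $s$ is $\mathbb Ea_s(X_0)-\chi\mu_s$, while that of $X_0$ is $\mathbb Ea_s(X_0)-\chi q_s$. □

For example, fix $q$ and a scenario $r$ with $q_r>0$. Set $u_s=-\Delta$ for $s\ne r$ and take the smaller root of the resulting quadratic for $u_r$. For small $\Delta/\chi$, this lowers the mean regret in every other scenario by $\Delta$, and raises the mean expected cost by $O(\Delta^2/\chi)$. Unlike in Theorem 2, the scale $\chi$ need not be comparable to the excess regret.

## 7. Conclusions

For linear costs and independent, identically distributed scenarios of Model D or N, robustness is free to first order on every finite feasible set. On average, closing a fraction $\delta$ of the excess regret costs at most $K\delta^2$ times that excess, where $K$ is linear in the number of scenarios. The floor rule traces the optimal mean tradeoff curve using only a solver for the weighted problem. The result also has a lesson for computational studies. On instances generated in this way, a favorable tradeoff curve is guaranteed on average, so it says little about the particular application.

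Several questions remain. We assume that the weighted problem is solved exactly, which is NP-hard for the PMP and UFLP in general. On a single instance, the floor rule may skip values of $p$ at which the tradeoff curve is not convex. We have not characterized all distributions for which a quadratic bound holds. Finally, it would be valuable to obtain a comparable bound when the customers and candidate sites themselves move between scenarios.
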